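# The Asymptotic Cost of Bounded Rings in the Traveling Salesman Problem with Drone

Claude

*Autonomous unpublished manuscript*

**Abstract.** A solution of the Traveling Salesman Problem with Drone (TSPD) is made of rings, in each of which the drone serves one customer while the truck serves any number. Algorithms cap the number of customers in a ring, and batteries cap its duration. We determine what these caps cost for uniformly random customers in the planar speed-scaled Euclidean model, with one drone that is strictly faster than the truck. As $k\to\infty$, allowing at most $k$ customers per ring raises the asymptotic TSPD constant by $k^{-(2/5+o(1))k}$. As $t\to\infty$, allowing a duration of at most $t$, at unit customer density, raises it by $\exp(-t^{10/9+o(1)})$. The exponents $2/5$ and $10/9$ are the same for every fixed speed ratio greater than one. The upper bounds come from a structural estimate for optimal solutions. The lower bounds come from a rare folded row of customers along which the drone is almost useless.

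## 1 Introduction

Lee, Hwang and Kwon (2026) recently carried the theorem of Beardwood, Halton and Hammersley (1959) over to the TSPD (Murray and Chu, 2015; Agatz et al., 2018). We work in their speed-scaled Euclidean model. A truck of speed $1$ carries a drone of speed $\alpha$ around a closed tour, and every customer is visited once.

In a *ring* $r$, the drone leaves the truck at one customer, serves a second, and lands at a third. Meanwhile the truck drives from launch to landing through any number of further customers. The *size* of $r$ counts all of these customers, and its *duration* $\tau(r)$ is the larger of the two travel times. The makespan is the sum of the durations plus the distance driven with the drone on board. Its minimum over solutions for a customer set $\mathcal X$ is $\mathsf{TSPD}(\mathcal X)$.

**Theorem 1** (Lee, Hwang and Kwon, 2026). For independent uniform points $X_1,X_2,\dots$ in $[0,1]^2$, the ratio $\mathsf{TSPD}(\{X_1,\dots,X_n\})/\sqrt n$ converges to a constant $\beta=\beta(\alpha)$, almost surely and in expectation.

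Those authors bound $\beta$ from above using rings of size at most five. They also show that legs without a drone delivery are never needed. We ask about the opposite end of their hierarchy: are large or long rings ever needed, and how much is lost by forbidding them?

Let $\mathsf{TSPD}_k$ be the optimal makespan when all rings have size at most $k$, and let $\mathsf{TSPD}^{(t)}$ be the optimal makespan when all rings have duration at most $t$. With $\mathcal P_T$ a Poisson process of intensity one on $[0,T]^2$, put
$$
\beta_k=\lim_{T\to\infty}\frac{\mathbb E\,\mathsf{TSPD}_k(\mathcal P_T)}{T^2},\qquad
\beta^{(t)}=\lim_{T\to\infty}\frac{\mathbb E\,\mathsf{TSPD}^{(t)}(\mathcal P_T)}{T^2}.
$$
By scaling, the corresponding limit for $\mathsf{TSPD}$ is $\beta$.

**Theorem 2.** Fix $\alpha>1$. As $k\to\infty$,
$$
\beta_k-\beta=\exp\Big(-\tfrac25\,k\log k+O(k\log\log k)\Big).
$$

**Theorem 3.** Fix $\alpha>1$. There is a constant $C$ such that, for all large $t$,
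$$
\exp\big(-t^{10/9}(\log t)^{C}\big)\le\beta^{(t)}-\beta\le\exp\big(-t^{10/9}(\log t)^{-C}\big).
$$

Both restrictions are familiar in computation. Bouman et al. (2018) limit the number of truck stops per ring in their dynamic program, and they observe experimentally that solution quality suffers little. An endurance limit already appears in Murray and Chu (2015). Collecting the drone customers of all forbidden rings in one extra truck tour gives the elementary bounds $O(k^{-1/2})$ and $O(t^{-1/2})$. We know of no earlier improvement on these, and of no earlier proof that the losses are positive for every cap. The asymptotic analysis of Carlsson and Song (2018) concerns launches from arbitrary points of the truck route.

The closest probabilistic work is that of Frieze and Pegden (2017). They separate the constants of several Euclidean functionals by planting rare configurations, and our lower bounds follow that principle. We also use patching in the manner of Karp (1977) and Arora (1998), a counting argument of the kind used for greedy lattice animals (Cox et al., 1993), and a first-moment count of paths as in Aldous and Krikun (2006) and Blanchard et al. (2024).

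The exponents can be understood informally as follows. Emptying a region of area $k$ has probability $e^{-k}$, which is cheap on the scale of Theorem 2. It can produce a customer who costs about $k^{1/2}$ to serve. A ring of size $k$ is worth devoting to this customer only if the drone could otherwise save less than $k^{1/2}$ along its truck path. This happens when the path is folded back and forth, with customers $k^{-1/10}$ apart and within $k^{-3/10}$ of straight rows. Such a path has length $k^{9/10}$ and confines each customer to area $k^{-2/5}$. Most of the work lies in showing that no likelier configuration suffices.

Section 2 collects elementary tools, and Section 3 proves the structural estimate. The upper bounds follow in Section 4 and the lower bounds in Section 5. Section 6 discusses limitations.

**Notation.** Throughout, $\alpha>1$ is fixed. Constants $c,C>0$ depend only on $\alpha$ and may change from line to line, and $x\asymp y$ means $cy\le x\le Cy$. We write $|\cdot|$ for cardinality, length or area, and $D(z,\rho)$ for an open disk. For a square $B$, the concentric square of three times the side is $3B$. *Dyadic* squares are those obtained by repeatedly quartering $[0,T]^2$. We assume that no customer lies on their boundaries.

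## 2 Preliminaries

### 2.1 Routes and Local Operations

A *route* consists of a closed polygonal truck curve, on which each truck customer is marked exactly once, and of rings whose truck paths are non-overlapping arcs between marks. The rest of the curve is *idle*. The cost is the idle length plus the sum of the durations.

The curve may bend at unmarked points. Straightening it between marks gives a TSPD solution with no larger cost or durations, so we always take optimal routes to be straight. An *edge* is a segment of the route joining consecutive marks. The *waiting time* of a ring is its duration minus the length of its truck path. A ring $r$ has diameter at most $\alpha\tau(r)$ and can be traversed in either direction.

We use four operations.

- *Cancelling* a ring makes its truck path idle and leaves its drone customer unserved. This saves its waiting time.
- *Fetching* an unserved customer adds a truck detour just after a mark, at a cost of at most twice the distance. The customer joins the ring or idle arc that follows the mark.
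- *Dissolving* a ring $r$ means cancelling it and fetching its drone customer from the launch point. This costs at most $2\alpha\tau(r)$ and enlarges no ring.
- *Skipping* a customer $y$ with idle edges $uy$ and $yv$ replaces these edges by a ring of size three. This saves at least $(1-1/\alpha)\Delta(y)$, where $\Delta(y)=|uy|+|yv|-|uv|$. Nonadjacent customers can be skipped simultaneously.

**Lemma 1** (Patching). Delete one or more non-overlapping idle arcs from a route. Let $\mathcal N$ be a connected finite union of segments containing their endpoints. The remaining pieces can be joined into one route by idle travel of length at most $2|\mathcal N|$ that passes through every point of $\mathcal N$.

*Proof.* Regard $\mathcal N$ as a graph and each remaining piece as one extra edge. Duplicating suitable edges of a spanning tree of $\mathcal N$ makes every degree even. Follow an Euler circuit. ∎

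Any $N$ points in a square of side $L$ lie on a path of length at most $CL\sqrt N$ (Few, 1955). With Lemma 1, this has two consequences.

**(P1)** In an optimal route, the rings contained in a square of side $L$ with $N$ customers have total duration at most $CL\sqrt N$. Otherwise we could cancel them, delete their truck paths, and patch through their customers.

**(P2)** Call $n_0$ non-overlapping idle arcs of length $L$ a *bundle* if they all meet one square of side $L$. For a large constant $n_0$, deleting a bundle and patching through its endpoints saves at least $n_0L-CL\sqrt{n_0}\ge L$. The customers inside the arcs become unserved.

Routes in subsquares of side $L$ can be merged at cost $CL$ per subsquare: dissolve one ring in each and join the routes at idle points. This respects both caps, so the usual subadditivity argument shows that $\beta_k$ and $\beta^{(t)}$ exist.

### 2.2 Good and Bad Cells

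Let $K$ be a sufficiently large parameter and let $T\ge K$. *Cells* are the dyadic squares of side $p\in[\log K,2\log K)$.

Given constants $\lambda\ge1>\theta>0$, a customer $y$ is *flat* if two other distinct customers $u,v$ within distance $\lambda$ of $y$ satisfy $|uy|+|yv|-|uv|<\theta$. A cell is *good* if

- it has at most $2p^2$ customers,
- at least $p^2/5$ of them lie in the concentric square of side $p/2$, and
- at most $p^2/100$ of them are flat.

Otherwise it is *bad*, and its *weight* $\omega(B)$ is $p^2$ plus its number of customers.

Fix a constant $\gamma$. A *chain* from a point $o$ is a sequence of $n\ge1$ distinct bad cells, of total weight $\omega$, such that the polygonal path from $o$ through their centers has length at most $K^3n+p^\gamma\omega$.

**Lemma 2.** For every $\lambda$ there is a $\theta=\theta(\lambda)$ with the following property. For fixed $\gamma$, large $K$ and all $x\ge0$, the probability that $\mathcal P_T$ has a chain from $o$ of weight at least $x$ is at most $\frac12e^{-cx}$.

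*Proof.* Cut a cell into equal squares with side in $[\lambda,2\lambda]$, and let $Y_i$ count the flat customers in the $i$th square. Almost surely no three customers are collinear. By dominated convergence, $\log\mathbb Ee^{9Y_i}\le\lambda^2/1000$ for small $\theta$. The $Y_i$ split into nine classes of independent variables, so Hölder's inequality gives $\mathbb E\exp(\sum_iY_i)\le e^{p^2/9000}$. Together with Poisson tail bounds, this shows that a cell is bad with probability at most $e^{-cp^2}$.

Cells likewise split into nine classes of independent cells. The Cauchy–Schwarz and Hölder inequalities therefore give a constant $c_0>0$ such that, for distinct cells,
$$
\mathbb E\prod_{i=1}^n e^{2c_0\omega(B_i)}\mathbf 1\{B_i\text{ is bad}\}\le e^{-cp^2n}.
$$
A chain of length $l$ and weight $\omega\ge x$ satisfies $1\le\exp(n-K^{-3}l+2c_0\omega-c_0x)$, because $K^{-3}p^\gamma\le c_0$. Summing over all sequences of cells bounds the probability by
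$$
e^{-c_0x}\sum_{n\ge1}\big(CK^6e^{-cp^2}\big)^n\le\tfrac12e^{-c_0x}.\qquad∎
$$

## 3 The Structure of Optimal Routes

This section is deterministic. We show that the time spent in long rings is controlled by the weight of the bad cells. The reason is that a truck path through good cells offers the drone many small savings, which a long ring forgoes.

The lower bounds will require side constraints. We are given $k\ge3$ and a possibly empty family of customer sets, called *coils*, whose customers all lie in bad cells. A route is *admissible* if no ring contains more than $k$ customers of one coil. Let $F(\mathcal X)$ be the least cost of an admissible route for $\mathcal X\subset[0,T]^2$, and let $S$ attain it. Property (P1) holds for $S$, since its proof creates no rings.

### 3.1 Starved Cells and Sites

A good cell is *starved* if it has fewer than $p^2/20$ truck customers in $S$. A ring of $S$ is *troubled* if its duration exceeds $p^3$, or its truck path meets a bad cell, or its drone customer lies in a bad or starved cell. The drone customer of an untroubled ring can be fetched from within its own cell at cost at most $3p$.

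**Lemma 3.** A starved cell with no bad cell within distance $p^2$ contains the drone customers of at least $p^2/20$ rings of duration greater than $p^{3/2}$.

*Proof.* Consider the at least $p^2/5$ customers in the central square. Fewer than $p^2/20$ are truck customers. Fewer than $p^2/20$ are drone customers of rings of duration at most $\sqrt p$, since such rings are launched from distinct truck customers of the cell.

For $u\le p^{3/2}$, property (P1) shows that at most $C(p+u)^2/u$ are drone customers of rings with duration in $(u,2u]$. Summing over $u=2^i\sqrt p$ gives at most $Cp^{3/2}$ such customers. At least $p^2/20$ customers remain. ∎

A *corner* of a route is a truck customer that is not flat and has two edges of length at most $\lambda$. A corner $y$ has $\Delta(y)\ge\theta$. It is at distance at least $\theta/2$ from every other customer, since otherwise it would be flat. A *site* is a corner that belongs to no ring of duration greater than a constant $d$. An *$M$-square* is a dyadic square of side $M$, where $M/p\ge8$ is a constant.

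**Lemma 4.** The constants $\lambda$, $d$ and $M/p$ can be chosen so that the following holds with $\theta=\theta(\lambda)$. Let $B$ be an $M$-square that contains no starved cell and has no bad cell within distance $p^2$. Let $S'$ arise from $S$ by cancelling troubled rings, including all those whose truck paths meet $3B$. Then either patching within $3B$ lowers the cost of $S'$ by at least $M^2$, serving the same customers, or $S'$ has at least $M^2/50$ sites in $B$.

*Proof.* In this proof, $C$ does not depend on the constants being chosen. Let $\mathcal N$ be a connected network of length at most $CM^2$ containing the boundary and all customers of $3B$. If $S'$ has idle length greater than $2|\mathcal N|+M^2$ in $3B$, Lemma 1 gives the first alternative. Assume that it does not.

Consider the untroubled rings with a truck customer in $B$. Let $\mathcal G_1$ consist of those with duration at most $2M$, and $\mathcal G_2$ of the rest. By (P1), the total duration of $\mathcal G_1$ is at most $CM^2$.

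By optimality, a ring in $\mathcal G_2$ waits at most $3p$. Its truck path therefore has length at least $M$ inside $3B$. Let $l$ be the total length of these paths inside $3B$. We can cancel $\mathcal G_2$ in $S$, replace these parts of its paths using $\mathcal N$, and fetch its drone customers. Optimality gives
$$
M|\mathcal G_2|\le l\le CM^2+3p|\mathcal G_2|.
$$
Hence $|\mathcal G_2|\le CM$ and $l\le CM^2$.

The edges of $S'$ at customers of $B$ thus have total length at most $CM^2$ inside $3B$. At most $CM^2/\lambda$ of these customers have an edge longer than $\lambda$. Fix $\lambda$ so that this number is at most $M^2/100$.

Next, cancel in $S$ all rings of $\mathcal G_2$ and the at most $CM^2/d$ rings of $\mathcal G_1$ with duration greater than $d$. The drone customers of the former can be fetched individually, and those of the latter in a single detour. The total cost is at most $CM^2(p/M+d^{-1/2})$.

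Among the corners on the cancelled paths, set aside the launch points, the landing points and the starting points of the detours. These number at most $C(M+M^2/d)$. At least a third of the others can be skipped simultaneously. By optimality, the cancelled paths carry at most
$$
C\theta^{-1}M^2(p/M+d^{-1/2})
$$
corners. Fix $d$ and $M/p$ so that this is at most $M^2/100$.

The square $B$ has at least $M^2/20$ truck customers, of which at most $M^2/100$ are flat. So at least $M^2/20-3M^2/100=M^2/50$ of them are sites of $S'$. ∎

### 3.2 Savings from Idle Travel

Let $\nu\ge3$ be a constant chosen in Lemma 5. Put $a=(3\alpha+9)/(\alpha-1)$ and $\mu=(a^3+2)\nu+2$. An *$L$-block* is an idle arc of length $\mu L$ that bends only at marks. Its first and last $L$ units of length serve as margins.

- The block is *sparse* if the part between the margins contains an unmarked segment of length $2\nu L$. Its *anchor* is then the midpoint of one such segment.
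- Otherwise the block is *dense*. Its anchor is the end of the first margin, and its *head* is the arc of length $L$ following the anchor.

**(P3)** On a dense block, after the head and before the last margin, the drone can serve any three customers within distance $3L$ of the anchor at no cost.

Indeed, there are marks at arc distances $u_i\in[a^i\nu L,(a^i+2)\nu L]$ from the anchor, for $i=0,1,2,3$. A flight from the $i$th mark to the next through such a customer has length at most $u_i+u_{i+1}+6L$. By the choice of $a$, this is at most $\alpha(u_{i+1}-u_i)$.

**Lemma 5.** Let $B$ be a square of side $L\ge p$ with at least $L^2/100$ sites. Suppose that $b\le L^2$ non-overlapping $L$-blocks are anchored in $B$. Then changes within distance $CL$ of $B$ lower the cost by at least $cb$ and serve the same customers. Every former truck customer remains within distance $\lambda$ of a truck customer.

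*Proof.* If at least half of the sites have two idle edges, skip a third of those, saving $cL^2$. Otherwise at least half belong to rings. Sites are $\theta/2$-separated, so for a large constant $\sigma$ we can select at least $c_1L^2$ sites that belong to rings and are $\sigma$-separated. Different selected sites have disjoint rings and edges. Their idle edges lie at the ends of maximal idle arcs, so they meet blocks only in the margins.

To *harvest* a selected site, cancel its one or two rings and let the truck bypass it. This saves at least $\theta$. It leaves at most three customers unserved, all within distance $\alpha d$ of the site.

Suppose that at least half of the blocks are dense. By (P3), each can serve the customers of one harvested site. This saves at least $\theta\min(b/2,c_1L^2)\ge cb$.

Suppose instead that at least half are sparse. The unmarked segments of any $n_0$ sparse blocks form a bundle without customers. So (P2) proves the lemma if $b\ge2n_0$, and it remains to obtain a saving from a single sparse block.

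Some strip of width one, parallel to the unmarked segment, contains at least $c_1L/2$ selected sites. Take an odd number of these, omitting at most one, in their order along the strip. Harvest each even-numbered site and call it a *stop*. At each odd-numbered site, cancel one ring and call its drone customer a stop. Replace the unmarked segment by the path through all the stops.

Consecutive stops are at least $\sigma/2$ apart along the strip and at most $\alpha d+1$ apart across it. For large $\sigma$, each leg between stops exceeds its projection on the segment by at most $\theta/4$. The at most two drone customers of a harvested site can be served on its two legs at no cost, provided that $(\alpha-1)\sigma/2\ge2\alpha d$. The first and last legs together exceed their projections by at most $4L/(\nu-2)$. The net saving is at least
$$
\frac\theta2\cdot\frac{c_1L}5-\frac{4L}{\nu-2}.
$$
We fix $\nu$ so large that this is at least $cL$. ∎

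### 3.3 The Main Estimate

The *core* is the union of the bad cells, the starved cells, and the truck paths and flights of the troubled rings. A *cluster* is a connected component of the closed $p^4$-neighborhood of the core.

Let $V$ be either empty or the union of two dyadic squares consisting of bad cells. In the second case, we require both sides to be at least $p^2$. We also require the distances of the squares from each other, and from the boundary of $[0,T]^2$, to be at least $100$ times the larger side. Let $U$ be a union of clusters with $V\subset U$, and let $\mathcal F$ be the family of troubled rings in $U$.

**Lemma 6.** Let $S'$ be a route with a truck customer within distance $p$ of every good unstarved cell. Let $Z$ be a set of unserved customers outside $V$, each belonging to a ring of $\mathcal F$. Let $\mathcal A$ be the union of the cells outside $V$ that contain a point of $Z$ or are bad or starved cells of $U$. Then $Z$ can be fetched at cost at most $C\sqrt{|\mathcal A||Z|}$, by detours starting within distance $6p$ of the part of the core in $U$.

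*Proof.* Suppose that $z\in Z$ and that $D(z,\rho)$ contains no truck customer of $S'$. We claim that
$$
|\mathcal A\cap D(z,\rho/2)|\ge c\rho^2.
$$
For $\rho\le6p$, the cell of $z$ provides this area. For $\rho>6p$, every cell meeting $D(z,\rho-3p)$ is bad or starved, and by connectedness it lies in $U$. The assumptions on $V$ ensure that a fixed fraction of $D(z,\rho/2)$ lies in $[0,T]^2\setminus V$. This proves the claim.

Fetch the points one at a time, each from the nearest current truck customer. The preceding paragraph also locates the starting points as stated. The points fetched over a distance greater than $\rho$ are $\rho$-separated, so there are at most $C|\mathcal A|/\rho^2$ of them. The cost is at most
$$
2\int_0^\infty\min\big(|Z|,\,C|\mathcal A|/\rho^2\big)\,d\rho\le C\sqrt{|\mathcal A||Z|}.\qquad∎
$$

We use the following quantities, all defined from $S$:

- $\Gamma_V$ is the length of the whole truck curve inside $V$.
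- $\Lambda$ is the total duration of $\mathcal F$, less the length of its truck paths inside $V$.
- $J$ is the number of rings of $\mathcal F$ with a customer outside $V$.
- $n_s$ is the number of starved cells in $U$.
- $j_V$ is the number of rings with all truck customers in $V$ and the drone customer outside $V$.
- $\omega^*$ is the sum of $j_V$, the perimeter of $V$, and the weight of the bad cells in $U\setminus V$.

**Proposition 1.** We have
$$
p^2n_s+J\le C\Lambda p^{-3/2}+p^C\omega^*, \tag{1}
$$
$$
F(\mathcal X\setminus V)\le F(\mathcal X)-\Gamma_V-c\Lambda/p+p^C\omega^*. \tag{2}
$$

*Proof.* **Step 1: Counting.** At most $p^C\omega^*$ customers outside $V$ lie within distance $2\alpha p^3$ of a bad cell of $U$. Call a ring *exceptional* if it contains one of them or is counted by $j_V$. There are at most $p^C\omega^*$ exceptional rings.

Any other ring counted by $J$ has a truck customer farther than $2\alpha p^3$ from the bad cells of $U$. It therefore either contributes more than $p^3$ to $\Lambda$, or contributes its whole duration and has its drone customer in a starved cell.

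At most $p^C\omega^*$ starved cells of $U$ lie within distance $p^2$ of a bad cell. Applying Lemma 3 to the others gives $p^2n_s\le20\Lambda p^{-3/2}+p^C\omega^*$. Also $J\le2p^2n_s+\Lambda p^{-3}+p^C\omega^*$. This proves (1).

Let $Z$ be the set of drone customers of $\mathcal F$ outside $V$, and define $\mathcal A$ as in Lemma 6. The same count gives
$$
|Z|\le C\Lambda p^{-3/2}+p^C\omega^*,\qquad|\mathcal A|\le C\Lambda p^{-1}+p^C\omega^*. \tag{3}
$$

**Step 2: Cancelling.** Cancel $\mathcal F$, saving its total waiting time $\Lambda_0$. All travel inside $V$ is now idle. Delete it, discard the customers in $V$, and patch along the boundary of each square of $V$ that the truck entered. This saves at least $\Gamma_V-2\omega^*$.

Outside $V$, the truck paths of $\mathcal F$ form idle arcs of total length $\Lambda-\Lambda_0$. An arc shorter than $\mu M$ is either a whole truck path, or it ends on the boundary of $V$. In the second case it contains a customer within distance $\mu M$ of $V$, because the squares of $V$ are convex and far apart. There are thus at most $J+p^C\omega^*$ short arcs. The other arcs contain at least
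$$
\frac{\Lambda-\Lambda_0}{2\mu M}-J-p^C\omega^*
$$
non-overlapping $M$-blocks.

**Step 3: Improving.** Suppose that $b$ of these blocks are anchored in an $M$-square $B$ and carry $N$ customers in total. Deleting them and patching through their endpoints and customers saves $\mu Mb-CM\sqrt{b+N}$. This is at least $b$ when $b\ge C(1+\sqrt N)$.

If no bad cell lies within distance $p^2$ of $B$, then $N\le CM^2$, so this patch handles the case $b\ge CM$. If in addition $B$ contains no starved cell, Lemmas 4 and 5 save $cb$ in the remaining case. The blocks covered by neither argument number at most $Cp\,n_s+p^C\omega^*$.

Each change stays within distance $CM$ of its square. Split the $M$-squares into a bounded number of classes of widely separated squares, and carry out all changes in the best class. By (1), this saving together with $\Lambda_0$ is at least $c\Lambda/p-p^C\omega^*$. The new rings contain only customers of good cells.

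**Step 4: Fetching.** Every good unstarved cell still has a truck customer within distance $\lambda\le p$. By Lemma 6 and (3), we can fetch $Z$ at cost at most
$$
C\big(p^{-1/4}|\mathcal A|+p^{1/4}|Z|\big)\le C\Lambda p^{-5/4}+p^C\omega^*.
$$
To restore admissibility, dissolve every ring that has received a customer of a bad cell. There are at most $\omega^*$ such rings. Each passes within distance $6p$ of the core in $U$, so it is new or was untroubled. Its drone customer is therefore within distance $\alpha p^3$ of its launch point, and dissolving it costs at most $2\alpha p^3$.

Since $p^{-5/4}=o(p^{-1})$, adding the four steps gives (2). ∎

**Lemma 7.** Every cluster contains a bad cell. If its bad cells have total weight $\omega$, each of the following is at most $p^C\omega$:

- the total duration of its troubled rings;
- the area of the cells it meets, and the number of customers in them;
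- the length of a shortest closed walk from any given point of the cluster through the centers of its bad cells.

*Proof.* Apply Proposition 1 to the cluster, with $V=\emptyset$. Then (2) gives $\Lambda\le p^C\omega$, and (1) gives $n_s+J\le p^C\omega$. In particular $\omega>0$. The cluster is covered by a connected family of at most $p^C\omega$ squares of the grid of cells, and every bad cell that it meets belongs to it. A depth-first traversal of this family gives the walk. ∎

From now on, $\gamma$ in the definition of a chain is the exponent $C$ of Lemma 7.

## 4 Upper Bounds

In this section there are no coils, so $S$ is any optimal TSPD solution.

### 4.1 The Duration of a Ring

**Proposition 2.** Suppose that there is no chain from $o$ of weight at least $K$. Then every ring $r$ of $S$ launched in $D(o,1)$ satisfies
$$
\tau(r)\le p^CK^{9/10},\qquad\sum_y\Delta(y)\le p^CK^{1/2},
$$
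where the sum runs over the interior customers of its truck path.

*Proof.* We may assume that $\tau(r)>p^3$, so that $r$ is troubled. Consider the clusters that meet $D(o,K^2)$. Joining their walks from Lemma 7 through $o$ shows that their bad cells form a chain, whose weight must be less than $K$. The first two items of Lemma 7, summed over these clusters, are therefore at most some $K_1=p^CK$. In particular, $r$ lies within distance $\alpha K_1+1$ of $o$ and has at most $K_1$ customers.

Within distance $C\sqrt{K_1}$ of the drone customer of $r$ there is a cell that meets no cluster. It contains a truck customer $y_0$. Cancel $r$. We can afterwards fetch its drone customer from near $y_0$, so optimality implies the following.

**(∗)** The waiting time of $r$, plus any further saving that serves the same customers and leaves a truck customer within distance $\lambda$ of $y_0$, is at most $g=CK_1^{1/2}$.

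Skipping either the odd or the even interior customers of the path proves the bound on $\sum\Delta(y)$.

For the duration, choose a dyadic side $W\asymp K_1^{3/10}$. Put $m=\lceil K_1^{1/5}\rceil$ and $w=W/m\asymp K_1^{1/10}$. Cut the truck path of $r$ into $W$-blocks and one shorter remainder.

Call a dyadic square of side $W$ *open* if it has at least $W^2/100$ sites, and *closed* otherwise. By Lemma 4 and the optimality of $S$, every $M$-square that meets no cluster has at least $M^2/50$ sites. In a closed square, more than half of the $M$-squares therefore meet clusters. Hence at most $CK_1/W^2\le CK_1^{2/5}$ closed squares contain anchors. We count four kinds of blocks.

*Blocks anchored in open squares.* Let $b_B$ be the number anchored in $B$. Lemma 5, applied to a widely separated class of squares, and (∗) give $\sum_B\min(b_B,\lfloor W^2\rfloor)\le Cg$. Since $g=o(W^2)$, there are at most $Cg$ such blocks.

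*Sparse blocks anchored in closed squares.* Any $n_0$ of them in the same square yield a bundle without customers. By (P2) and (∗), there are at most $n_0(g+CK_1^{2/5})$ such blocks.

*Dense blocks with more than $m^2$ customers in the head.* There are at most $K_1/m^2\le K_1^{3/5}$ of these.

*The remaining blocks.* In each closed square $B$, divide them into groups of $N=18n_0m$, leaving fewer than $N$ over. The heads of one group lie in $3B$. Cut each head into $m$ arcs of length $w$. At least half of these $Nm$ arcs, that is, at least $9n_0m^2$ arcs, have at most $2m$ customers inside.

The square $3B$ consists of $9m^2$ squares of side $w$, so $n_0$ of those arcs form a bundle. Deleting the bundle saves at least $w$. It leaves at most $2n_0m\le N$ customers unserved, all within distance $3W$ of every anchor of the group. By (P3), the blocks of the group serve them at no cost.

Different groups use different blocks. By (∗), there are at most $g/w\le CK_1^{2/5}$ groups. Including the leftovers, the blocks of this kind number at most $CNK_1^{2/5}\le CK_1^{3/5}$.

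In all there are at most $CK_1^{3/5}$ blocks, each of length $\mu W$. The truck path thus has length at most $CK_1^{9/10}$, and the waiting time is at most $g$. ∎

### 4.2 The Size of a Ring

**Lemma 8.** Let $\xi,\zeta>0$. Consider the paths $y_1,\dots,y_k$ through distinct points of $\mathcal P_T$ that start in $D(o,1)$, have length at most $k/\xi$, and satisfy $\sum_{i=2}^{k-1}\Delta(y_i)\le k/\zeta$. Their expected number is at most
$$
C^k\,\xi^{-2(k-1)}(\xi/\zeta)^{(k-2)/2}.
$$
The same bound holds for $n=T^2$ independent uniform points.

*Proof.* In both models, the expectation is at most the volume of the set of such sequences. Let $\rho_i=|y_iy_{i+1}|$, and let $\phi_i\in[-\pi,\pi]$ be the turning angle at $y_i$. The law of cosines gives
$$
\Delta(y_i)\ge\frac{\rho_{i-1}\rho_i(1-\cos\phi_i)}{\rho_{i-1}+\rho_i}\ge\pi^{-2}\min(\rho_{i-1},\rho_i)\,\phi_i^2.
$$
Bound the indicator of the set by $\exp(2k-\xi\sum\rho_i-\zeta\sum\Delta(y_i))$, use polar coordinates for the steps, and put $u_i=\xi\rho_i$. The integral over $\phi_i$ is at most
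$$
C(\xi/\zeta)^{1/2}(1+u_{i-1}^{-1/2})(1+u_i^{-1/2}).
$$
Each of the $k-1$ radial integrals is then at most $\xi^{-2}\int_0^\infty u(1+u^{-1/2})^2e^{-u}\,du\le C\xi^{-2}$. ∎

*Proof of the upper bounds in Theorems 2 and 3.* Consider the rings launched in $D(o,1)$. Apply Lemma 2 and Proposition 2 with $K=t^{10/9}(\log t)^{-C}$. For large $t$ and $T\ge t^2$, they give
$$
\mathbb P(\text{one of these rings has duration}>t)\le\exp\big(-t^{10/9}(\log t)^{-C}\big). \tag{4}
$$
For the size, take $K=k\log^2k$. A ring of size greater than $k$ has at least $k$ truck customers. Unless there is a chain of weight at least $K$, the first $k$ of them form a path as in Lemma 8, with
$$
\xi=k^{1/10}(\log k)^{-C},\qquad\zeta=k^{1/2}(\log k)^{-C}.
$$
Hence, for large $k$ and $T\ge k^2$,
$$
\mathbb P(\text{one of these rings has size}>k)\le e^{-ck\log^2k}+k^{-2k/5}(\log k)^{Ck}. \tag{5}
$$

Now dissolve every ring that violates the cap. Let $Y$ be the total duration of all rings launched in $D(o,1)$. It is at most their longest duration times the number of customers in the disk. By (4) and the Poisson tail, $\mathbb P(Y>u^2)\le2e^{-u}$ for $C\le u\le\sqrt T$. Also $Y\le CT|\mathcal P_T|^{1/2}$, so $\mathbb E[Y;Y>T]\to0$ by the Cauchy–Schwarz inequality.

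Let $\mathcal B$ be the event in (4) or (5), and let $x=t$ or $x=k$, respectively. The expected cost of the dissolutions at this disk is at most
$$
2\alpha\,\mathbb E[Y\mathbf 1_{\mathcal B}]\le Cx^4\,\mathbb P(\mathcal B)+Ce^{-x^2/2}+o(1)\qquad(T\to\infty).
$$
Covering $[0,T]^2$ by $CT^2$ unit disks proves both upper bounds. ∎

**Corollary 1.** Fix $\alpha>1$ and $\varepsilon>0$, and take $n$ independent uniform customers in $[0,1]^2$. With probability tending to one, every ring of every optimal solution has size at most $(\frac52+\varepsilon)\log n/\log\log n$ and duration at most $(\log n)^{9/10+\varepsilon}/\sqrt n$.

*Proof.* Scale to $T=\sqrt n$ and cover the square by $Cn$ unit disks. Let $k$ be the integer part of the stated size bound, and put $K=k\log^2k$, which has order $\log n\log\log n$. Conditioning $\mathcal P_T$ on having $n$ points multiplies probabilities by at most $C\sqrt n$. So the hypothesis of Proposition 2 holds at all centers, except with probability $Cn^{3/2}e^{-cK}\to0$. This bounds the durations. By Lemma 8, a ring of size greater than $k$ then occurs with probability at most $Cnk^{-2k/5}(\log k)^{Ck}\to0$. ∎

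## 5 Lower Bounds

We plant a coil of slightly more than $k$ customers and, far from it, a nearly empty square. The distance is chosen so that the drone can just fly there and back while the truck traverses the whole coil.

### 5.1 The Planted Configuration

Take $K=k$ and $T\ge2k$. Let $h\asymp\sqrt k$ be a dyadic side, and let $q\in[p^\kappa,2p^\kappa)$ be a power of two. The constant $\kappa\ge2$ is fixed in Proposition 3. Until then, $c$ and $C$ do not depend on $\kappa$, provided that $k$ is large in terms of $\kappa$. Put
$$
R=h/q^2,\qquad s=Rk^{-3/5},\qquad\delta=Rk^{-4/5},
$$
$$
n_1=\lfloor k^{3/5}\rfloor,\qquad n_2=\lceil(1+1/p)k/n_1\rceil,\qquad w=R/n_2,\qquad m=w/s,\qquad\ell=n_1n_2s.
$$
Then
$$
k/p\le n_1n_2-k\le2k/p,\qquad m\asymp k^{1/5},\qquad\ell\asymp Rk^{2/5}\asymp Rm^2.
$$

Divide $[0,T]^2$ into dyadic *windows* with side in $[k,2k)$. Near the center of each window, choose a dyadic square $H$ of side $h$ and a dyadic square $\Omega$ of side $4R$. Their centers are to be at a distance between $\alpha\ell/2-4h$ and $\alpha\ell/2-2h$. Put $V=H\cup\Omega$.

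In the central square of $\Omega$ of side $R$, stack $n_2$ horizontal *rows* of length $n_1s$ at spacing $w$. Their total length is $\ell$. Cut each row into intervals of length $s$. At the midpoint of each interval, center a rectangle of width $s/2$ and height $\delta$.

The window *has a coil* if $\Omega$ contains exactly one customer in each rectangle and no others. All these customers are flat, so every cell of $\Omega$ is bad. The path that visits them row by row, in alternating directions, has length at most
$$
\ell+n_1n_2\delta^2/s+2n_2w\le\ell+CR. \tag{6}
$$

In the middle of $H$, place $q^2$ unit squares on a $q\times q$ grid of spacing $h/(2q)$. Points chosen one from each of these squares are at distance at least $h/(4q)$ from one another and from the boundary of $H$.

Number the windows. Let $F_i$ be the optimal cost when the side constraint of Section 3 is imposed on the coils of the first $i$ windows. Then
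$$
\mathsf{TSPD}=F_0\le F_1\le F_2\le\dots\le\mathsf{TSPD}_k. \tag{7}
$$

Fix window $i$ and a configuration $\mathcal Y$ outside its set $V$. Call $\mathcal Y$ *quiet* if it has no chain from the center of the window consisting of cells outside $V$. Deleting the customers in $V$ makes no cell outside $V$ bad. By Lemma 2, $\mathcal P_T\setminus V$ is therefore quiet with probability at least $1/2$.

Fix a quiet $\mathcal Y$, a coil $\mathcal C$ in $\Omega$, and points $x_1,\dots,x_{q^2}$, one in each unit square of $H$. Put
$$
\mathcal X_j=\mathcal Y\cup\mathcal C\cup\{x_1,\dots,x_j\},\qquad0\le j\le q^2.
$$
These configurations have the same bad cells outside $V$ as $\mathcal Y$ does. In each of them, and in $\mathcal Y$, the cells of $V$ are bad and have total weight at most $Ck$.

Consider an $F_i$-optimal route for any of these configurations, including $\mathcal Y$. No cluster meeting the window has a bad cell outside $V$. Indeed, if such cells had total weight $\omega>0$, Lemma 7 would join them to the center of the window by a path of length at most $Ck+p^\gamma(Ck+\omega)\le k^3+p^\gamma\omega$. They would then form a chain.

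We apply Proposition 1 with this $V$, taking $U$ to be the union of the clusters containing $H$ and $\Omega$. Thus $\omega^*\le Ch+j_V$. Put $\Theta=\Gamma_V+\Lambda$, which is at least the total duration of $\mathcal F$.

### 5.2 The Drone Saves Little Inside the Coil

In an $F_i$-optimal route for $\mathcal X_j$, let $\Gamma_{\mathcal C}$ be the length inside $\Omega$ of the edges incident to $\mathcal C$.

**Lemma 9.** We have $\Gamma_{\mathcal C}\ge\ell-R-C\Lambda/m-C\Theta/m^2$.

*Proof.* An edge incident to $\mathcal C$ is a *row edge* if it joins two customers of the same row, and a *cross edge* otherwise. Project the row edges and the truck customers of $\mathcal C$ vertically onto their rows. Call the uncovered intervals *gaps*, and let $G$ be their total length. Put
$$
E=\Gamma_{\mathcal C}-(\ell-G).
$$
The cross edges have total length at most $E$ inside $\Omega$, and each contributes at least $w/2$. So there are at most $2E/w$ cross edges.

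The truck must enter and leave every covered component of a row by a cross edge. Hence there are at most $2E/w$ covered components and at most $2E/w+n_2$ gaps. The gaps shorter than $w/8$ have total length at most $E/4+R$. Call the other gaps *long*, and let $G_1$ be their total length.

The middle halves of the long gaps contain the projections of at least $G_1/(4s)$ customers. Each of these is at distance at least $w/32$ from every truck customer. It is therefore the drone customer of a ring of $\mathcal F$ with duration at least $u_0=w/(16\alpha)$. We count these rings by duration, using the threshold $u^*=\varepsilon mw=o(R)$ for a small constant $\varepsilon$.

At most $\Theta/u^*$ of the rings have duration at least $u^*$.

Now consider those with duration in $[u,2u)$, where $u_0\le u<u^*$. They lie in $\Omega$, within distance $Cu$ of the long gaps. The long gaps can be covered by $CG_1/w$ disks of radius $w$. Within distance $Cu$ of one such disk, the rows have length at most $Cu^2/w$. The row edges of these rings therefore cover a length of at most $CG_1u^2/w^2$.

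The rest of the covered set is covered by other edges. By the definition of $E$, the truck paths of these rings have total length at most $CG_1u^2/w^2+E$. They wait at most $\Lambda$ in total. So their number is at most $CG_1u/w^2+(E+\Lambda)/u$.

Summing over $u=u_0,2u_0,4u_0,\dots$ gives
$$
\frac{G_1}{4s}\le\frac{C\varepsilon G_1}{s}+\frac{C(E+\Lambda)}w+\frac{\Theta}{\varepsilon mw}.
$$
For small $\varepsilon$, this yields $G_1\le C(E+\Lambda)/m+C\Theta/m^2$. Finally,
$$
\Gamma_{\mathcal C}=\ell-G+E\ge\ell-R+\Big(\frac34-\frac Cm\Big)E-\frac{C\Lambda}m-\frac{C\Theta}{m^2},
$$
and $E\ge0$. ∎

### 5.3 The Need for a Large Ring

**Proposition 3.** If $\kappa$ is a large enough constant, there is a $j\in\{1,\dots,q^2\}$ such that
$$
F_i(\mathcal X_j)-F_{i-1}(\mathcal X_j)\ge1.
$$

*Proof.* Put $v_j=F_i(\mathcal X_j)-F_i(\mathcal Y)-\ell$.

**Step 1: Preliminary bounds.** In an optimal route for $\mathcal Y$, the clusters meeting the window meet cells of total area at most $p^Ck$. Within distance $p^Ch$ of each of $H$ and $\Omega$ there is thus a truck customer outside all clusters. Dissolve the ring that follows each of these customers, if there is one, at cost at most $2\alpha p^3$. Add idle detours through $\mathcal C$ and through $x_1,\dots,x_j$. By (6),
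$$
v_j\le p^Ch+Ch\sqrt j. \tag{8}
$$

Now take an optimal route for $\mathcal X_j$. Inequality (2) reads
$$
\Gamma_V+c\Lambda/p\le\ell+v_j+p^C(h+j_V). \tag{9}
$$
Each ring counted by $j_V$ has duration at least $R/\alpha$, so $j_V\le\alpha\Theta/R$. Substituting this in (9) gives $\Theta\le Cp\ell$, and hence $j_V\le Cpk^{2/5}\le h$. Combining (9) with Lemma 9, we obtain
$$
(\Gamma_V-\Gamma_{\mathcal C})+c\Lambda/p\le v_j+p^Ch. \tag{10}
$$
From (8)–(10), Lemma 9 and (1), it follows that
$$
\Lambda\le p^Cqh,\qquad\Theta\le\ell+p^Cqh,\qquad\Gamma_{\mathcal C}\ge\ell-CR,\qquad p^2n_s\le p^Cqh. \tag{11}
$$
Here $p^Cqh=k^{1/2+o(1)}$, whereas $\ell=k^{9/10-o(1)}$.

**Step 2: No ring containing a customer of $\mathcal C$ has its drone customer in $H$.** Suppose that $r$ is such a ring. Its truck path travels at most $\Lambda$ outside $V$, so it stays within distance $\Lambda$ of $\Omega$. The length of its flight then gives $\tau(r)\ge\ell-p^Cqh$.

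By admissibility, at least $k/p$ customers of $\mathcal C$ do not belong to $r$. Each truck customer among them accounts for a length $s/2$ of travel in $\Omega$ that is not part of $r$. Each drone customer among them has its own ring, of duration at least $s/\alpha$. One of the two kinds makes up at least half of these customers. Therefore $\Theta-\tau(r)\ge cks/p\ge c\ell/p$, which contradicts (11).

**Step 3: Some customer in $H$ is expensive.** Take $j=q^2$. Each truck customer in $H$ accounts for a length at least $ch/q$ of travel inside $H$. Each drone customer in $H$ has a ring of duration at least $ch/q$. By Step 2, such a ring uses no edge incident to $\mathcal C$. Hence $(\Gamma_V-\Gamma_{\mathcal C})+\Lambda\ge cqh$.

By (10), and by (8) for $j=0$,
$$
v_{q^2}-v_0\ge cqh/p-p^Ch.
$$
Fix $\kappa$ so large that the second term is negligible. Then some $j\ge1$ satisfies
$$
F_i(\mathcal X_j)-F_i(\mathcal X_{j-1})\ge\frac{ch}{pq}=\frac{cq}{p}\,R. \tag{12}
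$$

**Step 4: One large ring serves this customer cheaply.** Start from an $F_i$-optimal route for $\mathcal X_{j-1}$. Cancel every ring containing a customer of $\mathcal C$. Delete the parts inside $\Omega$ of the edges incident to $\mathcal C$, and patch along the boundary of $\Omega$. By (11), this saves at least $\ell-CR$.

The unserved customers are now $\mathcal C$ and a set $Z$, which lies outside $V$ by Step 2. The ring of each point of $Z$ had duration at least $R/\alpha$, so $|Z|\le\alpha\Theta/R\le Ck^{2/5}$. By Lemma 6 and (11), fetching $Z$ costs at most
$$
C\big(p^Cqh\,k^{2/5}\big)^{1/2}=k^{9/20+o(1)}\le R.
$$
These customers lie in good cells, so fetching them violates no side constraint.

From an idle point on the boundary of $\Omega$, add a detour through the coil along the path in (6). Make this path a single ring with drone customer $x_j$. The flight has length at most $\alpha\ell$, so the detour costs at most $\ell+CR$. The resulting route violates only the side constraint of window $i$. Thus
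$$
F_{i-1}(\mathcal X_j)\le F_i(\mathcal X_{j-1})+CR.
$$
Since $q/p\to\infty$, comparison with (12) proves the proposition. ∎

*Proof of the lower bounds in Theorems 2 and 3.* Let $\mathcal E_j$ be the event that $\mathcal P_T\cap V$ consists of a coil and one point in each of the first $j$ unit squares. These events are disjoint and independent of $\mathcal P_T\setminus V$. All have the same probability
$$
\pi_k=e^{-|V|}(s\delta/2)^{n_1n_2}.
$$
We have $|V|\le Ck$, $s\delta\asymp k^{-2/5}q^{-4}$ and $n_1n_2\le(1+2/p)k$. Therefore
$$
\pi_k\ge\exp\big(-\tfrac25k\log k-Ck\log\log k\big).
$$

Choose the points of $\mathcal C$ and the points $x_1,\dots,x_{q^2}$ independently and uniformly in their rectangles and squares, and let $\mathcal Y=\mathcal P_T\setminus V$. Given $\mathcal E_j$, the process $\mathcal P_T$ has the law of $\mathcal X_j$. Since $F_i\ge F_{i-1}$ for every configuration, Proposition 3 gives
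$$
\mathbb E\big[F_i(\mathcal P_T)-F_{i-1}(\mathcal P_T)\big]\ge\pi_k\,\mathbb E\sum_{j=1}^{q^2}\big(F_i(\mathcal X_j)-F_{i-1}(\mathcal X_j)\big)\ge\frac{\pi_k}2.
$$
There are at least $T^2/(4k^2)$ windows. Summing over them and using (7) yields $\beta_k-\beta\ge\pi_k/(8k^2)$. This completes the proof of Theorem 2.

A ring with more than $k$ customers of one coil has duration at least $(k-1)s/2\ge k^{9/10}(\log k)^{-C}$. This exceeds $t$ when $k=\lceil t^{10/9}(\log t)^{C'}\rceil$ with $C'$ a large constant. For this $k$, every $F_i$ is also at most $\mathsf{TSPD}^{(t)}$. Hence $\beta^{(t)}-\beta\ge\pi_k/(8k^2)$, which completes the proof of Theorem 3. ∎

## 6 Concluding Remarks

For a drone strictly faster than the truck, no fixed cap on ring size or duration is asymptotically lossless. The loss nevertheless decays faster than exponentially in the cap, with exponents $2/5$ and $10/9$ that do not depend on the speed ratio. By Corollary 1, a size cap of about $\frac52\log n/\log\log n$ preserves the exact optimum with high probability. This gives theoretical support to the restriction used by Bouman et al. (2018).

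The results are asymptotic and the constants are not explicit, so they give no numerical guarantee for a small cap such as $k=5$. Skipping and Lemma 5 use $\alpha>1$, and Lemma 8 uses the Euclidean norm. The case $\alpha=1$ and the model with a rectilinear truck remain open.
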